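\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{pro}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}

\title{Does Depth Speed Up Memorization in Transformers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-layer Transformer can memorize any consistently labeled set of separated sequences. Kajitsuka and Sato, who proved this, conjectured that further layers help by making memorization faster to learn. We prove a worst-case form of their conjecture, with an exponential gap. Gradient descent from random initialization trains a two-layer Transformer, with one rank-one head per layer, to fit every such dataset in polynomially many steps. In contrast, there are two sequences of length $n$ that a small one-layer Transformer fits exactly, but on which one-layer gradient descent stays at the trivial loss for $n^{\Omega(n)}$ steps, even with exponentially many heads and neurons. The exponent is tight up to a constant factor. With a bounded number of heads, no efficient optimizer avoids the obstacle: it is NP-hard to beat the trivial loss with weights below an exponential bound, even when one rank-one head and six neurons reach loss zero.
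\end{abstract}

\section{Introduction}
To memorize a labeled corpus, a Transformer needs a \emph{contextual mapping}: a representation of each token that identifies both the token and the sequence around it. The first constructions used many attention layers \cite{Yun,Kim}. Kajitsuka and Sato \cite{KS} showed that one softmax head of rank one is enough, so that a single block can fit any separated dataset. They also trained rank-one Transformers with one, three and six layers, and the one-layer model fitted its training set much more slowly than the others. They conjectured that the benefit of depth for memorization lies in the speed of learning, and left the question open.

The theory of overparameterized networks suggests the opposite. For fully connected ReLU networks, one wide hidden layer already fits separated data in polynomial time, and the standard bounds become worse with depth \cite{Du,AZ,OS}. A proof of the conjecture must therefore use something specific to attention. It should also concern optimization alone: the data that defeat the shallow model should be data that a small shallow model can fit.

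We give such a proof. Our contributions are the following.
\begin{enumerate}
\item We construct two sequences of length $n$ on which one-layer training takes $n^{\Omega(n)}$ descent steps, although a one-layer solution of polynomial norm exists. Width, additional heads and rescaling the initial keys and queries do not help (Theorem~\ref{thm:slow}). Under ordinary initialization, the strings $0101\ldots$ and $1010\ldots$ with a sinusoidal position code are already an example (Corollary~\ref{cor:strings}).
\item We show that norm-bounded one-layer training with any fixed number of heads is NP-hard, whatever the feed-forward width. The least number of heads needed is as hard to approximate as the chromatic number (Theorem~\ref{thm:np}).
\item We prove that gradient descent on two or more layers fits \emph{every} separated dataset in polynomial time, with no assumption on ranks, kernels or the data distribution (Theorem~\ref{thm:fast}). The worst-case cost of memorization thus falls from $n^{\Theta(n)}$ at depth one to $n^{O(1)}$ at depth two (Corollary~\ref{cor:cost}).
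\end{enumerate}

\subsection{Related Works}
\textbf{Depth and expressive capacity.}
The memorization results \cite{Yun,Kim,KS,Madden} show that suitable weights exist. The separations between one and two Transformer layers in \cite{SHT,Yu,Ma} show that small one-layer solutions of certain tasks do not exist; \cite{Yu} does so by finding sequences that nearly collide after attention. In our hard instances small one-layer solutions do exist. We know of no earlier exponential depth separation for Transformers with this property.

\textbf{Depth and optimization.}
Depth can act as a preconditioner in linear networks \cite{ACH} and can improve the conditioning of random networks \cite{AAK}. Closest in spirit is \cite{PSG}, which shows that smooth activations can give exponentially small kernel eigenvalues and that depth can repair this. Our lower bounds hold for ReLU, need only two examples, and are not confined to the kernel regime. The algorithmic depth separations of \cite{SL,RWL} rely on approximation lower bounds for the shallow model.

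\textbf{Training Transformers.}
Global convergence is known under nondegeneracy conditions \cite{Wu,Song}. For instance, the main theorem of \cite{Wu} assumes linearly independent tokens within each sequence and a dissimilarity condition between sequences. Barboni et al.\ \cite{Bar} characterize positivity of the attention kernel through linear independence of log-sum-exp functions. Our results show that positivity is compatible with exponential training time, and that a second layer gives a polynomial bound on all separated data. Once that bound is available, our convergence argument is the usual lazy one \cite{Du,COB,Ngu}.

\textbf{Hardness of training.}
Fitting a network of fixed small width is NP-hard \cite{BR}, and \cite{SP} transfers this to a Transformer block with frozen attention. Hardness of this kind disappears when the network is widened \cite{LSS}, whereas ours persists at every feed-forward width. Chen and Li \cite{CL} prove hardness of \emph{learning} multi-head attention from examples, which is a different task from fitting a training set. Our coloring reduction follows an idea of Pitt and Valiant \cite{PV}.

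\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis vectors, $\sigma_S$ for the column-wise softmax and $\sigma_R$ for ReLU. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. The letter $C$ denotes constants that depend only on the depth and may change from line to line.

For $\tau\in\R$ and $s\in\R^n$, the Boltzmann average is
\[
B(\tau;s)=\frac{\sum_i s_ie^{\tau s_i}}{\sum_i e^{\tau s_i}}.
\]
Since $\tau B(\tau;s)$ equals $\log\sum_ie^{\tau s_i}$ minus the entropy of the softmax weights,
\begin{equation}\label{eq:max}
\max_i s_i-\frac{\log n}{\tau}\le B(\tau;s)\le\max_i s_i\qquad(\tau>0).
\end{equation}

\subsection{Transformer block}
We use the architecture of \cite{KS}. A block applies, to an input in $\R^{d\times n}$, the two maps
\begin{align*}
\mathrm{SA}(Z)&=Z+\sum_{r=1}^hW^O_rW^V_rZ\,\sigma_S\big[(W^K_rZ)^\top W^Q_rZ\big],\\
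\mathrm{FF}(H)_{:,k}&=H_{:,k}+W_2\,\sigma_R[W_1H_{:,k}+b_1]+b_2
\end{align*}
in this order. The number of rows of $W^K_r$ is the \emph{head size}, and the number of rows of $W_1$ is the \emph{width}. An $L$-layer Transformer $F_\theta$ is a composition of $L$ blocks, and $\theta$ is the vector of all its parameters.

A \emph{rank-one head} has $W^K=W^V=v^\top$, $W^Q=u^\top$ and $W^O=w$, where $u,v,w\in\R^d$. It adds $w\,B(u\cdot z;v^\top Z)$ to each column $z$ of $Z$. A \emph{rank-one Transformer} has one such head per block; this is the model trained in \cite{KS}. Our lower bounds hold whether or not keys and values are tied.

\section{One Layer is Slow and Two Layers are Fast}
\subsection{Problem setting}
A dataset consists of sequences $X^{(1)},\dots,X^{(N)}\in\R^{d\times n}$ with $n\ge3$, a nonempty set $\cS\subset[N]\times[n]$ of labeled positions, and labels $y_a\in\R^d$ with $\|y_a\|\le1$. Two positions are \emph{equivalent} if they carry the same token and their sequences have the same set of tokens.

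\begin{dfn}[Regular dataset]
A dataset is \emph{regular} with separation $\epsilon\le1/2$ if the following hold.
\begin{enumerate}
\item Tokens have norm in $[\epsilon,1]$, and distinct tokens are at distance at least $\epsilon$.
\item No token is repeated within a sequence.
\item Equivalent labeled positions have equal labels.
\end{enumerate}
Its \emph{size} is $P=Nnd/\epsilon$.
\end{dfn}

Up to scaling, these are the hypotheses of the memorization theorem in \cite{KS}. As there, positional encodings remove repetitions. The training loss is
\[
\cL(\theta)=\frac1{|\cS|}\sum_{(i,k)\in\cS}\big\|F_\theta(X^{(i)})_{:,k}-y_{(i,k)}\big\|^2 .
\]
Gradients are computed by backpropagation, with any fixed value in $[0,1]$ for $\sigma_R'(0)$.

\begin{dfn}[Descent run]
Let $R\ge1$. A sequence $\theta_0,\theta_1,\dots$ is an \emph{$R$-descent run} if, for all $j$,
\[
\cL(\theta_j)-\cL(\theta_{j+1})\ge\frac1R\,\|\theta_{j+1}-\theta_j\|\,\max\big\{\|\theta_{j+1}-\theta_j\|,\ \|\nabla\cL(\theta_j)\|\big\}.
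\]
\end{dfn}

This is a standard sufficient-decrease condition \cite{AMA}. It covers gradient descent with any step sizes $\eta_j\le1$ that satisfy the Armijo rule $\cL(\theta_{j+1})\le\cL(\theta_j)-\eta_j\|\nabla\cL(\theta_j)\|^2/R$.

\subsection{Background}
In a one-layer Transformer, head $r$ at a token $x_0$ sees its sequence $X$ only through the average
\[
\mu_X(t_r)=X\sigma_S[X^\top t_r],\qquad t_r=(W_r^K)^\top W^Q_rx_0 .
\]
We call $t_r$ the \emph{effective query}. The construction of \cite{KS} separates different contexts by a margin that is positive but exponentially small. A larger margin may be available for special queries, which training then has to find.

The map $\mu_X$ is analytic, and its Taylor coefficients are determined by the moments of the tokens. We exploit this with sets that have many equal moments, as in the Prouhet--Tarry--Escott problem \cite{BI}.

\subsection{Training one layer}
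\begin{dfn}[Twins]
Two sequences $X,X'$ with tokens in the unit ball are \emph{$m$-twins} if they consist of common tokens and at most $m$ pairs of clusters. A pair of clusters is a set $o+\cA$ in $X$ and a set $o+\cA'$ in $X'$, where $|\cA|=|\cA'|=m$ and
\[
\sum_{p\in\cA}f(p)=\sum_{p\in\cA'}f(p)\quad\text{for every polynomial $f$ of degree less than $m$.}
\]
The \emph{spread} of the pair along $t\in\R^d$ is $\mathrm{sp}(t)=\max_{p\in\cA\cup\cA'}|t\cdot p|$. The pair is \emph{hidden from $t$} if $\mathrm{sp}(t)\le\sqrt m$, or if some common token $x$ satisfies $t\cdot(x-o)\ge m\,\mathrm{sp}(t)$.
\end{dfn}

In the first case attention is too diffuse to resolve the clusters. In the second it is drawn to another token. We always label twins at one common token $x_0$, with $e_1$ in $X$ and $-e_1$ in $X'$. The zero predictor then has loss $1$.

\begin{lem}\label{lem:hidden}
Let $m$ be large, let $X,X'$ be $m$-twins, and let $\theta$ be a one-layer Transformer with $\|\theta\|\le m^{m/20}$. Suppose every pair of clusters is hidden from the effective query of every head at $x_0$. Then the two outputs at $x_0$ differ by at most $\gamma=m^{-m/8}$, and their average loss is at least $1-\gamma$.
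\end{lem}

The number of heads and the width play no role in this bound.

\begin{thm}[One layer is exponentially slow]\label{thm:slow}
There is an absolute constant $c>0$ with the following property. Fix $k\ge1$, let $n$ be large, and put $R=n^k$. There is a regular dataset of two sequences of length $n$, of size $P\le n^{O(k)}$, such that:
\begin{enumerate}
\item A one-layer rank-one Transformer with $\|\theta\|\le n^{O(k)}$ and no hidden neurons has loss $0$.
\item Take a one-layer Transformer of any width, with at most $n^{cn}$ heads of size at most $n$. In each head, draw the entries of $W^K$ and $W^Q$ independently from $\cN(0,\nu^2)$, where $\nu\ge0$ is arbitrary and may depend on the head. With probability at least $1-n^{-cn}$, every $R$-descent run that starts from these matrices, with $\|\theta_0\|\le n^{cn}$ and $\cL(\theta_0)\le R^2$, satisfies
\[
\cL(\theta_j)\ge1-n^{-cn}\qquad\text{for all }j\le n^{cn}.
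\]
\end{enumerate}
\end{thm}

\begin{proof}[Proof Overview]
The clusters are Chebyshev nodes on a short segment, and the common tokens surround the segment on its sides. Only a long query almost parallel to the segment sees the clusters. Such a query gives the small solution, but a Gaussian initialization of any scale is far from all such queries.

A run may still move while it lowers the loss. However, the only progress available to it is to bring the mean of the two outputs to zero, and the output bias makes this possible along a path of bounded length. After that, almost no loss is left to pay for further movement. The full proof is in Appendix~\ref{app:slow}.
\end{proof}

Stochastic and adaptive optimizers need not produce descent runs. The next theorem applies to all efficient algorithms.

\begin{thm}[One layer is NP-hard to train]\label{thm:np}
Fix $h\ge1$ and $\delta>0$. The following problems are NP-hard on regular datasets of size $P\le n^{O(1)}$.
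\begin{enumerate}
\item Distinguish between these two cases:
\begin{itemize}
\item a one-layer rank-one Transformer of width $6$ with $\|\theta\|\le n^{O(1)}$ has loss $0$;
\item every one-layer Transformer with $h$ heads and $\|\theta\|\le2^n$, of any head size and width, has loss at least $1-\delta$.
\end{itemize}
\item Approximate, within a factor $N^{1-\delta}$, the least number of heads of a one-layer Transformer with $\|\theta\|\le2^n$ and loss at most $1/N$.
\end{enumerate}
\end{thm}

In the reduction, the signs of an effective query form a truth assignment, and a head separates a pair of twins only if its assignment satisfies the corresponding constraint (Appendix~\ref{app:np}). Some bound on the weights is necessary, since one head always suffices without one \cite{KS}.

\begin{rem}[Unlimited heads and arbitrary optimizers]
If no small solution is required, one can cover both at once. Take $d=1$, common tokens $1/4$ and $3/4$, and clusters $1/2+\Xi/(4m)$ and $1/2+\Xi'/(4m)$, with $\Xi,\Xi'$ from Lemma~\ref{lem:cheb}. These clusters are hidden from every $t$, so loss $1/2$ requires $\|\theta\|>m^{m/20}$. Any optimizer whose initialization and steps have polynomial norm then needs $n^{\Omega(n)}$ steps.
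\end{rem}

\subsection{Training two layers}\label{sec:two}
Consider an $L$-layer rank-one Transformer whose last block has width $q$ and whose other blocks have width $q_0$. We initialize it independently of the data. In every block, the entries of $u,v,w,W_1,b_1$ are independent $\cN(0,1/d)$, and $b_2=0$. The entries of $W_2$ are independent $\cN(0,1/q_0)$, except in the last block, where $W_2=0$. We then train \emph{all} parameters by $\theta_{j+1}=\theta_j-\eta\nabla\cL(\theta_j)$.

\begin{thm}[Two layers are fast]\label{thm:fast}
For every $L\ge1$ there are constants $C_1,C_2$ such that the following holds for every regular dataset. If $L\ge2$, let $q_0\ge P^{C_1}$ and $Q=q_0$. If $L=1$, let $Q=\exp(C_1n\log^2P/\log n)$. Take $q\ge Q^{C_2}$ and $\eta=1/(qQ^{C_2})$. With probability at least $0.9$, gradient descent is a $2$-descent run and
\[
\cL(\theta_j)\le Q^{C_2}\big(1-Q^{-2C_2}\big)^j\qquad\text{for all }j\ge0 .
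\]
\end{thm}

For $L\ge2$, polynomial widths and $P^{O(1)}\log(2/\delta)$ steps therefore give loss at most $\delta$. The main step is a contextual mapping theorem for random weights. Let $h_a$ be the input of the last feed-forward layer at position $a$; this is the context id of \cite{KS}.

\begin{pro}[Random contextual mappings]\label{pro:gap}
With probability at least $0.95$ at initialization, all inequivalent positions $a,a'$ satisfy
\[
\|h_a-h_{a'}\|\ge
\begin{cases}
P^{-C}&\text{if $L\ge2$ and $q_0\ge P^{C_1}$},\\
\exp(-Cn\log^2P/\log n)&\text{if }L=1.
\end{cases}
\]
\end{pro}

\begin{proof}[Proof Overview]
Take a token that occurs in one sequence but not in the other. Among the Gaussian degrees of freedom of the first ReLU layer is one that moves this token and almost nothing else. The Boltzmann average in the second layer is not flat as a function of one score, so it is unlikely to land near the value of the other sequence. In effect, the first block turns worst-case data into a smoothed instance in the sense of \cite{ST}. The full proof is in Appendix~\ref{app:gap}.
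\end{proof}

\section{Applications}
\subsection{Alternating strings}
Let $n=2m+1$. Encode a binary string $b_1\dots b_{2m}$ by the tokens
\[
x_0=-\tfrac12e_1,\qquad x_i=\tfrac12\big(b_i,\ \cos(\pi i/m),\ \sin(\pi i/m)\big)\in\R^3\quad(i\in[2m]).
\]
Label $x_0$ with $e_1$ for the string $0101\ldots01$ and with $-e_1$ for $1010\ldots10$. This dataset is regular with $\epsilon=1/m$.

\begin{cor}\label{cor:strings}
For large $n$, a one-layer rank-one Transformer of polynomial norm fits this dataset exactly. However, take any one-layer Transformer and any $n^{1/10}$-descent run with $\|\theta_0\|\le n^{cn}$ and $\cL(\theta_0)\le n^{1/5}$, whose initial key and query matrices have operator norm at most $n^{1/5}$. Its loss stays at least $1-n^{-cn}$ for $n^{cn}$ steps.
\end{cor}

\subsection{The worst-case cost of memorization}
Initialize a rank-one Transformer as in Section~\ref{sec:two}. Define the \emph{cost} of a dataset at depth $L$ as the least value of
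\[
(\text{number of parameters})\times(1+\text{number of steps})
\]
over all widths and all step-size rules for gradient descent that, with probability at least $0.9$, give a $2$-descent run reaching loss $1/2$.

\begin{cor}\label{cor:cost}
Fix $K\ge3$. Among regular datasets of odd length $n$ and size at most $n^K$, the largest cost is $n^{\Theta(n)}$ at depth one, and $n^{O(1)}$ at every fixed depth $L\ge2$.
\end{cor}

\section{Conclusions}
One attention layer suffices to represent a contextual mapping, but two layers are necessary and sufficient for gradient descent to learn one efficiently on all separated data. The gain comes from the feed-forward layer that precedes the second attention layer. Kajitsuka and Sato used a layer in that position to quantize continuous inputs; here it makes finite datasets trainable.

The separation is a worst-case statement. It concerns fixed token vectors, without layer normalization or a freely trained embedding table, and it does not explain differences among depths greater than one. The positive result uses large polynomial widths, with the last block wider than the others. We leave open whether equal widths suffice, and whether some non-local algorithm can efficiently find a one-layer solution of polynomial norm, when one exists, if it may use as many heads as it likes.

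\appendix
\section{Proof of Main Results}
Lemmas~\ref{lem:cheb}--\ref{lem:anti} are proved in Appendix~\ref{app:lem}.

\subsection{Proof of Lemma~\ref{lem:hidden}}
Fix an effective query $t$. Write $\mu=\mu_X(t)$ and $Z'=\sum_{x\in X'}e^{t\cdot x}$. Since $\sum_{x\in X}(x-\mu)e^{t\cdot x}=0$,
\[
\mu_X(t)-\mu_{X'}(t)=\frac1{Z'}\Big(\sum_{x\in X}-\sum_{x\in X'}\Big)(x-\mu)e^{t\cdot x}.
\]
Common tokens cancel. For a pair of clusters with spread $s$, write $x=o+p$ and expand $e^{t\cdot p}$ to degree $m-2$. The polynomial part of $(x-\mu)e^{t\cdot p}$ has degree less than $m$, so it cancels too. As $\|x-\mu\|\le2$, the pair contributes at most
\[
4m\,\frac{e^{t\cdot o}}{Z'}\,\frac{s^{m-1}e^s}{(m-1)!}.
\]
If $s\le\sqrt m$, use $Z'\ge e^{t\cdot o-s}$ to bound this by $4m\,e^{2\sqrt m}m^{(m-1)/2}/(m-1)!$. Otherwise $Z'\ge e^{t\cdot o+ms}$, and the bound is $4m(se^{-s})^{m-1}/(m-1)!\le4m/(m-1)!$. Both are at most $m^{-m/3}$ for large $m$.

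There are at most $m$ pairs. We have $\sum_r\|W^O_r\|\|W^V_r\|\le\|\theta\|^2$, and the feed-forward layer is $(1+\|\theta\|^2)$-Lipschitz. The outputs $F,F'$ at $x_0$ therefore differ by at most $2m\cdot m^{m/5-m/3}\le\gamma$.

Finally, with $\bar F=(F+F')/2$ and $\Delta=(F-F')/2$,
\begin{equation}\label{eq:pair}
\tfrac12\|F-e_1\|^2+\tfrac12\|F'+e_1\|^2=\|\bar F\|^2+\|e_1-\Delta\|^2 .
\end{equation}
The last term lies in $[1-\gamma,1+2\gamma]$ when $\|\Delta\|\le\gamma/2$. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}\label{app:slow}
Put $c=1/70$ and
\[
d=\lfloor n/3\rfloor,\quad m=n-2d+1,\quad\delta=n^{-16},\quad\nu_0=4R^2/\delta,\quad\rho=(3n^2\nu_0)^{-2}.
\]
Let $o=e_1/2$. The common tokens are $x_0=e_1/4$ and $o\pm e_i/4$ for $2\le i\le d$. The clusters are $o+\rho\,\Xi e_1$ in $X$ and $o+\rho\,\Xi'e_1$ in $X'$, with $\Xi,\Xi'$ from Lemma~\ref{lem:cheb}. The sequences are $m$-twins of length $n$, and the dataset is regular with $\epsilon=\rho/(3m^2)$.

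\emph{The small solution.} Take $v=e_1$ and $u=4\tau e_1$ with $\tau=2\log n/\epsilon$. The largest score in $X$ exceeds the largest in $X'$ by at least $\epsilon$. By \eqref{eq:max}, the Boltzmann averages at $x_0$ satisfy $B-B'\ge\epsilon/2$. The choice
\begin{equation}\label{eq:sol}
w=\frac{2e_1}{B-B'},\qquad b_2=-x_0-\frac{B+B'}2\,w
\end{equation}
gives the outputs $e_1$ and $-e_1$.

\emph{Queries that see the clusters.} Write $t=(t_1,t_\perp)$. The spread is at most $\rho|t_1|$. If the clusters are not hidden from $t$, then $\rho|t_1|>1$, and $|t_i|/4<m\rho|t_1|$ for all $i\ge2$. Hence
\begin{equation}\label{eq:cone}
\|t\|>1/\rho\qquad\text{and}\qquad\|t_\perp\|\le n^2\rho\|t\| .
\end{equation}
Call a head \emph{exposed} if some key and query matrices, each within distance $4R^2$ of its initial value, give an effective query satisfying \eqref{eq:cone}. We show that this has probability at most $n^{-n}$.

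Write $W^K=\nu G$ and $W^Qe_1=\nu g$, where $G\in\R^{s\times d}$ and $g\in\R^s$ are independent and standard Gaussian, and $s\le n$. Except with probability $e^{-n^3}$, both have norm at most $n^2$. Assume this. If $\nu\le\nu_0$, all the queries in question have norm at most $(n^2\nu_0+4R^2)^2<1/\rho$, so the head is not exposed.

Let $\nu>\nu_0$ and suppose the head is exposed. Then there are $G',g'$ within distance $\delta$ of $G,g$ such that $t$ is a positive multiple of $G'^\top g'$. Put $y=g'/\|g'\|$, and let $G_\perp$ be $G$ without its first column. By \eqref{eq:cone},
\[
\|G_\perp^\top y\|\le\delta+n^2\rho(n^2+1)\le2\delta .
\]
For a fixed unit vector $y_0$ we have $\Pr(\|G_\perp^\top y_0\|\le r)\le r^{d-1}$. There are two cases.
\begin{itemize}
\item If $s\le d/2$, take a $\delta$-net of the unit sphere with at most $(3/\delta)^s$ points. Some net point has $\|G_\perp^\top y_0\|\le2n^2\delta$. This has probability at most $(3/\delta)^{d/2}(2n^2\delta)^{d-1}$.
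\item If $s>d/2$, then $\|g\|\ge\sqrt\delta$ except with probability $\delta^{d/4}$. In that event $y$ is within $2\sqrt\delta$ of $y_0=g/\|g\|$, so $\|G_\perp^\top y_0\|\le3n^2\sqrt\delta$. Since $y_0$ is independent of $G$, this has probability at most $(3n^2\sqrt\delta)^{d-1}$.
\end{itemize}
As $\delta=n^{-16}$ and $d\ge(n-2)/3$, the total is at most $n^{-n}$ for large $n$.

\emph{Conclusion.} With probability at least $1-n^{-cn}$, no head is exposed. On the ball of radius $4R^2$ around $\theta_0$ we have $\|\theta\|\le m^{m/20}$, so Lemma~\ref{lem:hidden} applies throughout the ball. Lemma~\ref{lem:plateau} gives $\cL(\theta_j)\ge1-\gamma$ for $j\le1/(6\gamma)$. Finally, $6\gamma\le n^{-cn}$. \qed

\subsection{Proof of Theorem~\ref{thm:np}}\label{app:np}
A \emph{pattern} is a nonzero $a\in\{-1,0,1\}^d$. An assignment $z\in\{\pm1\}^d$ satisfies it if $z_i=a_i$ whenever $a_i\ne0$. A \emph{constraint} is a nonempty set of at most $J$ patterns, no two of which are satisfied by the same assignment, and it is satisfied if one of its patterns is. Here $J$ is a constant.

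Given a list of constraints, choose $m$ larger than $d$, than the length of the list, and than a sufficiently large constant depending on $J$ and $\delta$. Put
\[
n=1+J(m+d),\qquad\beta=\frac1{2d},\qquad\rho=\frac1{16n^2d^4}.
\]
Then $2^n\le m^{m/20}$ and $m\rho\le\beta$.

\emph{The dataset.} Each constraint gives one labeled pair of twins. Their tokens are $x_0+y/8$, where $x_0=e_1/2$ and $y$ ranges over the following points. The point $y=0$ is common. For each pattern $a$ of the constraint, let $k$ be its support size and $\bar a=a/k$, and include
\begin{itemize}
\item the clusters $(1+\rho\,\Xi)\bar a$ in $X$ and $(1+\rho\,\Xi')\bar a$ in $X'$;
\item the common \emph{guards} $(1+\beta)\bar a-a_ie_i/k$, for each $i$ in the support of $a$.
\end{itemize}
Pad both sequences to length $n$ with the same unused points of the form $je_1/(2n)$, $j\in[n]$.

The common points and the centers $\bar a$ have rational coordinates with denominators at most $2nd^2$, so distinct ones are at least $4\rho$ apart. No common point is a center, since centers have $\ell^1$ norm $1$ and common points have smaller norm. With Lemma~\ref{lem:cheb}, the dataset is therefore regular and $P\le n^{O(1)}$.

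\emph{Soundness.} Let $\|\theta\|\le2^n$. Assign to each head the sign vector of its effective query $t$, breaking ties arbitrarily. Suppose this assignment violates a pattern $a$, so that $a_it_i\le0$ for some $i$ in the support. The spread of the corresponding clusters is at most $\rho|t\cdot\bar a|/8$. If $t\cdot\bar a\le0$, the score of $x_0$ exceeds that of the center by $|t\cdot\bar a|/8$. Otherwise the score of guard $i$ exceeds it by at least $\beta|t\cdot\bar a|/8$. In both cases the clusters are hidden. By Lemma~\ref{lem:hidden}, a constraint satisfied by no head has average loss at least $1-\gamma$ on its twins.

\emph{Completeness.} Suppose $z_1,\dots,z_{h'}$, with $h'\le d$, are assignments such that each constraint is satisfied by exactly one of them. For any assignment $z$, we have $z\cdot\bar a=1$ if $z$ satisfies $a$, and $z\cdot\bar a\le1-2/k$ otherwise. In either case each guard has $z\cdot y\le1+\beta-1/k\le1-\beta$. The remaining common points and the clusters of violated patterns also have $z\cdot y\le1-\beta$. Thus
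\[
\max_y z\cdot y\ \begin{cases}
=1+\rho\max\Xi&\text{in $X$, if $z$ satisfies the constraint},\\
=1+\rho\max\Xi'&\text{in $X'$, if $z$ satisfies the constraint},\\
\le1-\beta&\text{otherwise.}
\end{cases}
\]
The three cases are separated by inverse-polynomial gaps. Use rank-one heads with $v_r=z_r$, $w_r=e_r$ and $u_r=2\tau e_1$. By \eqref{eq:max}, for polynomially large $\tau$, coordinate $r$ of the attention output at $x_0$ separates the three cases for $z_r$ by inverse-polynomial gaps.

Four ReLUs map these cases to $e_1$, $-e_1$ and $0$ respectively. Two more per head, together with $b_2$, cancel the skip connection. This gives loss $0$ with $h'$ heads, width $6h'$ and polynomial norm.

\emph{Rational inputs.} Round each token other than $x_0$, consistently, to within $m^{-m}$. This changes $\mu_X(t)$ by at most $(1+2\|t\|)m^{-m}$, where $\|t\|\le m^{m/10}$. Soundness persists with $2\gamma$ in place of $\gamma$. Completeness persists because its three cases have inverse-polynomial margins.

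\emph{Part 1.} By the PCP theorem \cite{PCP}, for some $\alpha>0$ it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment violates at least an $\alpha$ fraction of the clauses. Choose $r$ with $(1-\alpha)^r\le\delta/(2h)$. For each $r$-tuple of clauses, form the constraint whose patterns are the assignments to its variables that satisfy all $r$ clauses. Then $J\le8^r$. We may assume that no constraint is empty, since otherwise the formula is visibly unsatisfiable.

In the first case, completeness applies with $h'=1$. In the second, $h$ assignments together satisfy at most a $\delta/2$ fraction of the constraints. The loss is then at least $(1-\delta/2)(1-2\gamma)\ge1-\delta$.

\emph{Part 2.} Given a graph on $[d]$, let constraint $i$ consist of the single pattern with $a_i=1$, $a_j=-1$ for neighbors $j$ of $i$, and zeros elsewhere. Then $N=2d$. A proper coloring gives assignments as required for completeness: let $z_r$ equal $1$ exactly on color class $r$.

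Conversely, loss at most $1/N$ forces average loss at most $1/2$ on every pair of twins, so every constraint is satisfied by some head. The constraints satisfied by one assignment form an independent set. The least number of heads is therefore exactly the chromatic number. For every $\delta'>0$, this is NP-hard to approximate within $d^{1-\delta'}$ \cite{Zuc}. \qed

\subsection{Proof of Proposition~\ref{pro:gap}}\label{app:gap}
We discard a bounded number of exceptional events. The constants can be chosen so that their probabilities sum to at most $0.05$. There are at most $P^2$ pairs of positions. Put $\kappa=1/(CP^2)$.

\emph{Propagation.} Consider a sublayer before the last feed-forward layer. Conditionally on everything except its output weights $w$ or $W_2$, it adds a centered Gaussian vector to the difference between two positions. By Lemma~\ref{lem:cancel} and a union bound, we may assume that no such sublayer shrinks any difference by a factor smaller than $\kappa$. This settles all pairs with different tokens.

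Now let $a,a'$ have the same token, in sequences with different token sets. Suppose their Boltzmann averages in some attention layer differ by $D$. Given the weights that determine $D$, the first coordinate of their difference after that layer is Gaussian with standard deviation $|D|/\sqrt d$. Its absolute value is at least $\kappa|D|/\sqrt d$, except with probability $\kappa$. It therefore suffices to bound $|D|$ from below in one layer.

\medskip\noindent\textbf{The case $L\ge2$.}
We use the second attention layer, with weights $u,v$. Let $x'_b$ and $z_b$ be the outputs at position $b$ of the first attention layer and of the first block. We may assume that $\|x'_b\|\le C$ for all $b$, that $\|u\|\le C$, and that $1/C\le\|v\|\le C$. We may also assume that positions with different tokens have $x'$-values at least $\kappa\epsilon$ apart. Condition on the first attention layer and on $u,v$.

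Both sequences have $n$ distinct tokens. So the sequence of $a$ contains a position $p\ne a$ whose token is absent from the sequence of $a'$. Below, $b$ ranges over the $2n$ positions of these two sequences. Let $\phi(x)=q_0^{-1/2}\sigma_R[W_1x+b_1]$ be the normalized features of the first block. By Lemma~\ref{lem:dual} and Chebyshev's inequality, we may assume that for every pair $a,a'$ there is a vector $\psi$ with
\[
\|\psi\|\le P^C,\qquad\psi\cdot\phi(x'_b)=\mathbf 1_{b=p}+\zeta_b,\qquad|\zeta_b|\le\zeta:=P^C/\sqrt{q_0}.
\]
The standard bound for Gaussian matrices lets us assume $\|[W_1\ b_1]\|_{\rm op}\le C\sqrt{q_0/d}$. Then $\|\phi(x'_b)\|\le C/\sqrt d$, and so $\alpha:=1/\|\psi\|$ lies in $[P^{-C},C]$. Condition on $W_1,b_1$ as well.

Let $\hat v=v/\|v\|$. Decompose the standard Gaussian matrix $\sqrt{q_0}\,W_2$ as $G+g\,\hat v(\alpha\psi)^\top$, where $g\sim\cN(0,1)$ is independent of $G$. Then
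\[
z_b=z_b^\circ+g\alpha\zeta_b\hat v,\qquad\text{where}\quad z_b^\circ=x'_b+G\phi(x'_b)+g\alpha\mathbf 1_{b=p}\hat v .
\]
Each $G\phi(x'_b)$ is a centered Gaussian vector with covariance at most $(C/d)I$. Except with probability $P^{-10}$, these vectors and $g$ all have norm at most $C\sqrt{\log P}$. On that event, all inner products of $u$ or $v$ with $z_b$ or $z_b^\circ$ are bounded in absolute value by $A=C\sqrt{\log P}$.

Let $D^\circ$ be the difference of the two Boltzmann averages computed from the $z^\circ_b$. Given $G$, the variable $g$ affects neither the average at $a'$ nor the query at $a$. It moves only the score $v\cdot z_p^\circ$, which is Gaussian with standard deviation $\alpha\|v\|\ge P^{-C}$. By Lemma~\ref{lem:anti}, for $\delta\le1$, the probability that the bounds above hold and $|D^\circ|\le\delta$ is at most
\[
P^C\cdot14Ane^{2A^2}\sqrt\delta\le P^{C}\sqrt\delta .
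\]
Fix $\delta$ to be a sufficiently large negative power of $P$, independent of $q_0$. A union bound then gives $|D^\circ|>\delta$ for all pairs.

If $\tau$ and all $s_i$ lie in $[-A,A]$, then $\sum_i|\partial B/\partial s_i|\le1+2A^2$ and $|\partial B/\partial\tau|\le A^2$. Hence $|D-D^\circ|\le CA^3\zeta$. This is at most $\delta/2$ when $q_0\ge P^{C_1}$ with $C_1$ large. Thus $|D|\ge\delta/2$.

\medskip\noindent\textbf{The case $L=1$.}
We may assume that $\|u\|,\|v\|\le A$ for a constant $A\ge1$, and that the scores $v\cdot x$ of distinct tokens differ by at least $P^{-C}$. Condition on $v$. Let $s_i,\tilde s_i$ be the scores in the two sequences, and put
\[
Z(\tau)=\sum_ie^{\tau s_i},\qquad\tilde Z(\tau)=\sum_ie^{\tau\tilde s_i},\qquad f=Z'\tilde Z-Z\tilde Z' .
\]
Then $D=f(\tau)/(Z(\tau)\tilde Z(\tau))$ at $\tau=u\cdot x$, where $x$ is the common token. This $\tau$ has density at most $P$, and $|\tau|\le A$. On the complex plane, $|f(\tau)|\le2An^2e^{2A|\tau|}$.

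The polynomial $\prod_i(s-\tilde s_i)^2$ sums to $0$ over the $\tilde s_i$ and to at least $P^{-Cn}$ over the $s_i$. Its coefficients have $\ell^1$ norm at most $(1+A)^{2n}$. So two power sums of some degree at most $2n$ differ by at least $P^{-Cn}$. By Cauchy's estimate, $|Z-\tilde Z|\ge P^{-Cn}$ somewhere on the disk $|\tau|\le1/(2A)$. On this disk $n/2\le|\tilde Z|\le2n$, and $Z/\tilde Z-1=\int_0^\tau f/\tilde Z^2$. Hence $|f(\tau_0)|\ge P^{-Cn}$ at some point $\tau_0$ of the disk.

We finish with the classical minimum-modulus argument \cite{Lev}. Let $U$ be the open disk of radius $4A$ about $\tau_0$. Jensen's formula on the concentric disk of radius $4An$ shows that $f$ has $k\le Cn\log P/\log n$ zeros in $U$. Divide $f$ by the corresponding Blaschke factors of $U$. The quotient $f_1$ has no zeros in $U$, is bounded there by $M=Cn^2$, and satisfies $|f_1(\tau_0)|\ge P^{-Cn}$. Harnack's inequality for $\log(M/|f_1|)$ gives $|f_1|\ge P^{-Cn}$ on $[-A,A]$.

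Except with probability $\kappa$, the random point $\tau$ is at distance at least $P^{-C}$ from all $k$ zeros. Each Blaschke factor then has modulus at least $P^{-C}/(8A)$. Therefore $|D|\ge P^{-Cn-Ck}\ge\exp(-Cn\log^2P/\log n)$. \qed

\subsection{Proof of Theorem~\ref{thm:fast}}
For $C_1$ large, Proposition~\ref{pro:gap} gives $\|h_a-h_{a'}\|\ge1/Q$ for inequivalent positions. We may also assume that the parameters before the last feed-forward layer have norm at most $Q$, and that $\|[W_1\ b_1]\|_{\rm op}\le C\sqrt q$ in the last block. Note that $Q\ge P$.

Let $V=\sqrt q\,W_2$ for the last block, and let $\vartheta$ collect all other parameters. The matrix of outputs at the labeled positions is
\[
F(V,\vartheta)=H(\vartheta)+V\Phi(\vartheta),
\]
where $H$ has columns $h_a+b_2$ and $\Phi$ has columns $q^{-1/2}\sigma_R[W_1h_a+b_1]$. Let $E=F-Y$ be the residual, where $Y$ is the matrix of labels.

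Every sublayer is built from sums, products, softmax and ReLU. Hence, for $\|\vartheta-\vartheta_0\|\le1$, the norms, Lipschitz constants and backpropagated Jacobians of $H$ and $\Phi$ are bounded by some $K_1=Q^C$, independently of $q$. In particular $\|E_0\|\le Q^C$.

\emph{Conditioning.} Equivalent positions have equal columns in $\Phi$ and in $E$, for all parameter values. Let $\bar\Phi$ keep one column from each class. Apply Lemma~\ref{lem:dual} to each class. If $q\ge Q^C$, then with high probability there is a matrix $\Psi$ with $\|\Psi\|\le Q^C$ and $\|\Psi^\top\bar\Phi(\vartheta_0)-I\|\le1/2$. The exceptional events of this proof, apart from that of Proposition~\ref{pro:gap}, can be given total probability at most $0.05$.

So $\bar\Phi(\vartheta_0)$ has least singular value at least $2\lambda$, for some $\lambda=Q^{-C}\le1$. Whenever $\|\vartheta-\vartheta_0\|\le\lambda/K_1$, this value is at least $\lambda$. Grouping equal columns then gives
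\begin{equation}\label{eq:PL}
\Gamma:=\|E\Phi^\top\|\ge\lambda\|E\| .
\end{equation}
Let $\Omega$ be the convex region given by $\|\vartheta-\vartheta_0\|\le\lambda/K_1$ and $\|V\|\le2K_1\|E_0\|/\lambda^2$. On $\Omega$, the Lipschitz constant of $F$ in $\vartheta$ and the operator norm of its Jacobian $\mathcal J$ in $\vartheta$ are at most some $K=Q^C\ge K_1$.

\emph{One step.} Put $\alpha=2\eta q/|\cS|$. A gradient step reads
\[
V^+=V-\alpha E\Phi^\top,\qquad\vartheta^+=\vartheta-\frac\alpha q\,\mathcal J^\top E .
\]
For $C_2$ large we have $\alpha\le1/(2K^2)$ and $q\ge8K^2/\lambda^2$. Suppose both iterates lie in $\Omega$. Then $E^+=E-\alpha E\Phi^\top\Phi+E'$ with $\|E'\|\le\alpha K^2\|E\|/q$. By \eqref{eq:PL}, $K^2\|E\|^2/q\le\Gamma^2/8$. Therefore
\[
\|E^+\|^2\le\|E\|^2-\tfrac32\alpha\Gamma^2+3\alpha K^2\|E\|^2/q\le\|E\|^2-\tfrac98\alpha\Gamma^2 .
\]
On the other hand,
\[
\frac\eta2\|\nabla\cL\|^2\le\frac\alpha{|\cS|}\big(\Gamma^2+K^2\|E\|^2/q\big)\le\frac{9\alpha\Gamma^2}{8|\cS|}.
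\]
So the loss falls by at least $\frac\eta2\|\nabla\cL\|^2$. Since $\eta\le1$, this is the $2$-descent condition. Also $\|E^+\|^2\le(1-\alpha\lambda^2)\|E\|^2$.

\emph{Induction.} Suppose iterates $0,\dots,j$ lie in $\Omega$. Then $\sum_{i\le j}\alpha\|E_i\|\le2\|E_0\|/\lambda^2$. As $V_0=0$,
\[
\|V_{j+1}\|\le\frac{2K_1\|E_0\|}{\lambda^2},\qquad\|\vartheta_{j+1}-\vartheta_0\|\le\frac{2K\|E_0\|}{\lambda^2q}\le\frac\lambda{K_1},
\]
for $C_2$ large. Thus all iterates lie in $\Omega$. Finally, $\cL(\theta_0)\le Q^{C_2}$ and $\alpha\lambda^2\ge Q^{-2C_2}$. \qed

\subsection{Proof of Corollaries~\ref{cor:strings} and~\ref{cor:cost}}
In each string, the tokens with a given bit $b$ form a regular $m$-gon centered at $be_1/2$. Changing the string rotates this polygon by $\pi/m$. A trigonometric polynomial of degree less than $m$ has the same sum on both polygons, so the sequences are $m$-twins.

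With $v=(1,1,0)$, the largest score is $1$ in the first string and $(1+\cos(\pi/m))/2\le1-1/m^2$ in the second. Taking $u=-4m^2(\log n)e_1$, the bound \eqref{eq:max} and the choice \eqref{eq:sol} give the small solution.

Let $R=n^{1/10}$. Within distance $4R^2$ of $\theta_0$, every effective query has norm at most $25n^{2/5}\le\sqrt m$, so both pairs of clusters are hidden. Lemmas~\ref{lem:hidden} and~\ref{lem:plateau} prove Corollary~\ref{cor:strings}.

The upper bounds in Corollary~\ref{cor:cost} follow from Theorem~\ref{thm:fast}. For the lower bound, use the alternating strings, which have $P\le n^3$. If the model has more than $n^{cn}$ parameters, there is nothing to prove. Otherwise, by Markov's inequality, the initialization satisfies the hypotheses of Corollary~\ref{cor:strings} with probability $1-o(1)$. \qed

\section{Technical Lemmas}\label{app:lem}
\subsection{Lemmas for the lower bounds}
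\begin{lem}\label{lem:cheb}
Let $T_m$ be the Chebyshev polynomial of degree $m$, and let $\Xi,\Xi'\subset(-1,1)$ be the solution sets of $T_m=1/2$ and $T_m=-1/2$. Each has $m$ elements, and their power sums agree in all degrees less than $m$. The points of $\Xi\cup\Xi'$ are at least $1/(3m^2)$ apart, and $\max\Xi>\max\Xi'$.
\end{lem}
\begin{proof}
Since $T_m(\cos\varphi)=\cos m\varphi$, the points are $\cos(j\pi/(3m))$ for $0<j<3m$. Those in $\Xi$ have $j\equiv\pm1\pmod6$, and those in $\Xi'$ have $j\equiv\pm2\pmod6$. This gives the counts and the order of the maxima. The identity $\cos\varphi-\cos\varphi'=2\sin\frac{\varphi+\varphi'}2\sin\frac{\varphi'-\varphi}2$ bounds the gaps from below by $4/(9m^2)$. The polynomials $T_m\mp1/2$ differ only in their constant terms, so Newton's identities give the claim on power sums.
\end{proof}

The next proof is a version of the \L{}ojasiewicz path-length argument; compare \cite{AMA}.

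\begin{lem}\label{lem:plateau}
Let the dataset be one labeled pair of twins, and let $0<\gamma\le1$. Suppose $\cL(\theta_0)\le R^2$, and suppose the two outputs differ by at most $\gamma$ throughout the closed ball of radius $4R^2$ around $\theta_0$. Then every $R$-descent run from $\theta_0$ has $\cL(\theta_j)\ge1-\gamma$ for all $j\le1/(6\gamma)$.
\end{lem}
\begin{proof}
Put $\mathcal E_j=\cL(\theta_j)-1+\gamma$, which is nonincreasing, and $\ell_j=\|\theta_{j+1}-\theta_j\|$. By \eqref{eq:pair}, inside the ball
\[
\|\bar F\|^2\le\mathcal E_j\le\|\bar F\|^2+3\gamma .
\]
Also $\nabla_{b_2}\cL=2\bar F$. Suppose $\theta_0,\dots,\theta_j$ lie in the ball and $j\le1/(6\gamma)$. We show that $\theta_{j+1}$ does too.

If $i<j$ and $\mathcal E_i\ge6\gamma$, then $\|\nabla\cL(\theta_i)\|\ge\sqrt{\mathcal E_i}$. Hence
\[
\ell_i\le R\,\frac{\mathcal E_i-\mathcal E_{i+1}}{\sqrt{\mathcal E_i}}\le2R\big(\sqrt{\mathcal E_i}-\sqrt{\mathcal E_{i+1}}\big).
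\]
These steps have total length at most $2R\sqrt{\mathcal E_0}\le2R^2$. The other steps with $i<j$ satisfy $\sum\ell_i^2\le6\gamma R$, so their total length is at most $\sqrt{6\gamma Rj}\le R^2$. Finally, $\ell_j^2\le R\,\cL(\theta_j)\le R^3$. Altogether $\|\theta_{j+1}-\theta_0\|\le4R^2$.
\end{proof}

\subsection{Lemmas for the upper bounds}
\begin{lem}\label{lem:cancel}
If $x\in\R^d$ is fixed, $\xi$ is a centered Gaussian vector and $0<\kappa\le1/2$, then $\Pr(\|x+\xi\|<\kappa\|x\|)\le\kappa$.
\end{lem}
\begin{proof}
Assume $\|x\|=1$. The event forces $x\cdot\xi\in[-1-\kappa,-1+\kappa]$. A centered Gaussian density of any variance is at most $1/(|r|\sqrt{2\pi e})$ at the point $r$, and so is at most $1/2$ on this interval.
\end{proof}

The following lemma is a form of the well-known conditioning of random ReLU features on separated data; compare \cite{OS}. We need a version in which only one point is assumed to be far from the others.

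\begin{lem}\label{lem:dual}
Let $z_1,\dots,z_M\in\R^d$ have norm at most $r$, where $r\ge1$, and let $\|z_i-z_1\|\ge\delta$ for $i\ge2$, where $0<\delta\le1$. Let $\phi(z)=q^{-1/2}\sigma_R[W_1z+b_1]\in\R^q$, where $W_1,b_1$ have independent $\cN(0,1/d)$ entries. There is $\psi\in\R^q$, depending on $W_1,b_1$, such that
\[
\|\psi\|\le\Lambda,\qquad\E\big(\psi\cdot\phi(z_i)-\mathbf 1_{i=1}\big)^2\le\Lambda^2/q\quad(i\in[M]),
\]
where $\Lambda=C\sqrt d\,r^4M^2/\delta^2$.
\end{lem}
\begin{proof}
Let $(w,b)$ be standard Gaussian in $\R^{d+1}$, and let $\varphi$ be the standard normal density. Put $\beta=\delta/(6rM)$ and
\[
\mathcal G=\{w:\ |w\cdot z_1|\le1,\ |w\cdot(z_i-z_1)|\ge\beta\text{ for all }i\ge2\}.
\]
Then $\Pr(\mathcal G)\ge1/(3r)-M\beta/\delta=1/(6r)$.

The function $\chi(s)=\max\{0,1-s^2/\beta^2\}^2$ satisfies $|\chi''|\le8/\beta^2$ almost everywhere and $\chi(s)=\int\sigma_R[s-y]\chi''(y)\,dy$. Define
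\[
\omega(w,b)=\frac{\mathbf 1_{\mathcal G}(w)\,\chi''(-b-w\cdot z_1)}{\Pr(\mathcal G)\,\varphi(b)} .
\]
On its support $|b|\le2$, so $|\omega|\le Cr^3M^2/\delta^2$. Integrating over $b$ first,
\[
\E\big[\omega(w,b)\,\sigma_R[w\cdot z_i+b]\big]=\E\big[\chi(w\cdot(z_i-z_1))\mid\mathcal G\big]=\mathbf 1_{i=1}.
\]
Let $(w_k,b_k)$ be $\sqrt d$ times row $k$ of $[W_1\ b_1]$, and set $\psi_k=\sqrt{d/q}\,\omega(w_k,b_k)$. Then $\psi\cdot\phi(z_i)$ is an average of $q$ independent variables with mean $\mathbf 1_{i=1}$ and second moment at most $(r^2+1)\sup|\omega|^2$.
\end{proof}

\begin{lem}\label{lem:anti}
Let $A\ge1$, let $\tau,s_2,\dots,s_n\in[-A,A]$, let $y\in\R$ and let $0<\delta\le1$. The set of $s\in[-A,A]$ with $|B(\tau;s,s_2,\dots,s_n)-y|\le\delta$ has Lebesgue measure at most $14Ane^{2A^2}\sqrt\delta$.
\end{lem}
\begin{proof}
If the set is nonempty, then $|y|\le2A$. Multiplying by the softmax denominator shows that on this set $|f(s)|\le\delta ne^{A^2}$, where
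\[
f(s)=(s-y)e^{\tau s}+\sum_{i\ge2}(s_i-y)e^{\tau s_i},\qquad f'(s)=\big(1+\tau(s-y)\big)e^{\tau s}.
\]
Let $I$ be the interval on which $|1+\tau(s-y)|<\sqrt\delta/2$. If $I$ meets $[-A,A]$, then $|\tau|\ge1/(6A)$, so $I$ has length at most $6A\sqrt\delta$. The rest of $[-A,A]$ consists of at most two intervals. On each of them $f$ is monotone with $|f'|\ge\frac12\sqrt\delta\,e^{-A^2}$, so each contributes measure at most $4ne^{2A^2}\sqrt\delta$.
\end{proof}

\end{document}
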